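# Limits Before Priors: A Short Proof of the Coupled Minimax Risk Theorem for Reduced Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** When only finitely many coordinates of a Sobolev sequence are observed, one energy budget limits both the sampling noise and the unseen part of a linear target. Zhu, Shao, Liu and Hu (2026) found the resulting asymptotic minimax constant under absolute loss. We give a shorter, self-contained proof under the same hypotheses. The original lower bound computes a Gaussian Bayes risk, truncates the prior, quantizes it and transfers the finite-prior risks to the sampling model. We pass to the limit before choosing a prior, which removes all four steps. Bounded risk gives tightness, Fatou's lemma gives one inequality for each local parameter, and a reflection with the triangle inequality gives the sharp constant. Both bounds are proved on a fixed finite prefix. No minimax theorem or theory of limit experiments is used.

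*Keywords:* Absolute loss; Local asymptotic normality; Minimax risk; Partial identification; Sobolev ball.

## 1 Introduction

A sharp asymptotic lower bound usually calls for a diffuse prior, whereas local asymptotic normality (LAN) controls only finitely many local parameters at a time. In a bounded parameter space, the prior must also stay inside the constraint. Much of the proof of the coupled minimax risk theorem of Zhu et al. (2026) goes into reconciling these requirements. We show that the conflict disappears if one first takes a weak limit of the estimator.

### 1.1 Motivating setting

Suppose independent Poisson counts with means $T(1+\theta_j)$ are recorded for $j\le k_T$, and $\theta$ lies in a Sobolev ball of radius less than one. The target is a linear functional of the whole sequence. Its recorded part is noisiest at a boundary point of the ball, while its unrecorded part can be largest only when the recorded coordinates vanish. The two worst cases are incompatible, so the minimax constant must balance them.

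### 1.2 Statistical problem and contribution

For a normal observation with standard deviation $v$ and an unidentified shift of size at most $a$, Tetenov (2012) obtained the minimax absolute risk

$$G(v,a)=E|vZ+a|,\qquad Z\sim N(0,1).$$

Song (2014) studied local asymptotic decisions for interval-identified parameters. The main theorem of Zhu et al. (2026, Theorem 4) shows that the scaled minimax risk of a growing reduction tends to the largest value of $G$ allowed by the Sobolev budget. Their proof, in their Supplementary Section B.1, is the only one we know. We reprove the full statement as Theorem 2.

The scalar bound behind the theorem, Lemma 1 below, is not new as a statement. It can be deduced from the local asymptotic minimax theorem (Hájek, 1972) with loss $\max\{|x|,a\}$, but that moves the work into the citation. The proof of that theorem in van der Vaart (1998, Chapters 7–8) uses an asymptotic representation theorem and Anderson's lemma. Pollard (2000) constructs randomizations between experiments and needs a minimax equality in the limit. The elementary proof of Gassiat and Stoltz (2024) concerns quadratic loss and differentiability in quadratic mean. We prove the required bound directly, in three displayed inequalities.

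**What is simplified.** The two proofs compare as follows.

| Step | Zhu et al. (2026) | Present proof |
|---|---|---|
| Passage to the Gaussian limit | Uniform integrability of likelihood ratios; convergence of finite-prior Bayes risks | Tightness and Fatou's lemma |
| Sharp constant | Normal posterior; truncation error bound; quantization error bound | One substitution and the triangle inequality |
| Omitted tail | Extra energy parameter, removed by a limit | Exactly the remaining energy |
| Upper bound | Compactness of the infinite-dimensional ball; normal limit for a growing sum | Compactness in $\mathbb R^{J+1}$; the assumed fixed-prefix limit |

**What is borrowed.** The estimator, the efficient direction, the pair of opposite tails and the subsequence strategy for the upper bound are those of Zhu et al. Taking a joint subsequential limit of a statistic and the score is Le Cam's device; see van der Vaart (1998, Theorems 7.10 and 8.11), where the latter is proved under an added tightness assumption. Here tightness follows from the loss. Averaging over long intervals is classical for location problems (Girshick and Savage, 1951), and the triangle inequality is used as in the two-point method (Le Cam, 1973). Our contribution is the short proof obtained by combining these ideas.

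## 2 Experiment and residual energy

Fix $\beta,L>0$ and $0\ne q\in\ell^2$. The parameter space and target are

$$\Theta=\Big\{\theta:\ \|\theta\|_\beta^2=\sum_{j\ge1}j^{2\beta}\theta_j^2\le L^2\Big\},\qquad Q(\theta)=\sum_{j\ge1}q_j\theta_j .$$

At sample size $T$ the data are independent variables $X_j\sim P_{j,T,\theta_j}$, $j\le k_T$. Any auxiliary randomization is counted as part of the data. Put

$$R_F^*(T)=\inf_{\widehat Q}\sup_{\theta\in\Theta}E_\theta|\widehat Q-Q(\theta)|,\qquad B_k=L\Big(\sum_{j>k}q_j^2j^{-2\beta}\Big)^{1/2},\qquad \rho(\theta)=\sqrt{1-\|\theta\|_\beta^2/L^2}.$$

As in the original theorem, $B_k>0$ for all $k$. Let $\Theta_J$ be the set of points of $\Theta$ supported on $\{1,\dots,J\}$, and let $\theta^{[J]}\in\Theta_J$ be the truncation of $\theta$.

For $J\le k$, the energy of $\theta\in\Theta$ beyond $k$ is at most $L^2\rho(\theta^{[J]})^2$. Cauchy–Schwarz therefore gives

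$$\Big|\sum_{j>k}q_j\theta_j\Big|\le B_k\,\rho(\theta^{[J]}).\tag{1}$$

The sequence $z_k$ with coordinates $L^2q_jj^{-2\beta}1\{j>k\}/B_k$ has $\|z_k\|_\beta=L$ and $Q(z_k)=B_k$. Its support is disjoint from that of any $x\in\Theta_J$, so

$$x\pm\rho(x)z_k\in\Theta,\qquad Q\{x\pm\rho(x)z_k\}=Q(x)\pm\rho(x)B_k.\tag{2}$$

We write $\Rightarrow$ for convergence in distribution and $\phi$ for the standard normal density. Besides Slutsky's lemma and the continuous mapping theorem, we use two basic facts (van der Vaart, 1998, Chapter 2).

- **(W1)** A tight sequence of random vectors has a subsequence that converges in distribution.
- **(W2)** If $0\le Y_T\Rightarrow Y$, then $EY\le\liminf EY_T$. If also $\sup_TEY_T^2<\infty$, then $EY_T\to EY$.

## 3 Gaussian benchmark: a reflection bound

Symmetry of $Z$ and the identity $\tfrac12(|y-c|+|y+c|)=\max\{|y|,|c|\}$ give

$$G(v,a)=E\max\{v|Z|,|a|\},\qquad v\ge0.$$

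Thus $G$ is continuous, and nondecreasing in both $v$ and $|a|$. In the following lemma, $T$ may run through any sequence tending to infinity.

**Lemma 1 (Reflection bound).** *For each $t\in\mathbb R$, let the law $P_{T,t}$ be defined for all large $T$, with a threshold that may depend on $t$. Suppose that under $P_{T,0}$, for every fixed $t$,*

$$\log\frac{dP_{T,t}}{dP_{T,0}}=tW_T-\frac{t^2}2+o_p(1),\qquad W_T\Rightarrow N(0,1).\tag{3}$$

*Let $v>0$, $a\ge0$ and $r<\infty$. If real statistics $D_T$ satisfy*

$$\limsup_T E_{T,t}|D_T-vt-\epsilon a|\le r\qquad\text{for all }t\in\mathbb R,\ \epsilon=\pm1,\tag{4}$$

*then $r\ge G(v,a)$.*

The proof, in Supplementary Section A, passes to a limit $(D,W)$ of $(D_T,W_T)$. It then pairs the state $(t,\epsilon)=(W+s,+1)$ with its reflection $(W-s,-1)$. These states have equal likelihood and their targets are $2|vs+a|$ apart, so their average loss is at least $|vs+a|$ whatever the value of $D$.

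## 4 Global coupled risk

### 4.1 Conditions and exact risk

Let $\nu_j(t)$ be the inverse per-unit information of coordinate $j$ at $\theta_j=t$. The conditions are those of Zhu et al. (2026).

**(N1)** On $|t|\le Lj^{-\beta}$, the function $\nu_j$ is continuous and $0<\nu_j\le M_j<\infty$, where $\sum_jq_j^2M_j<\infty$.

**(N2)** For every $J$ and every $u\in\Theta_J$ with $\|u\|_\beta<L$, the laws $P^{(J)}_{T,\cdot}$ of the first $J$ observations are LAN at $u$. That is, for each fixed $h\in\mathbb R^J$ the likelihood ratio exists and, under $P^{(J)}_{T,u}$,

$$\log\frac{dP^{(J)}_{T,u+h/\sqrt T}}{dP^{(J)}_{T,u}}=h^\top\Delta_{J,T}-\frac12\sum_{j\le J}\frac{h_j^2}{\nu_j(u_j)}+o_p(1),\qquad \Delta_{J,T}\Rightarrow N\{0,\operatorname{diag}(1/\nu_j(u_j))\}.$$

**(N3)** There are cutoffs $\ell_T\le k_T$ with $\ell_T\to\infty$ and $\sqrt TB_{\ell_T}\to b$, a constant $C$, and statistics $U_{j,T}$ depending only on $X_j$, such that uniformly on $\Theta$,

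$$T\operatorname{var}_\theta(U_{j,T})\le CM_j\quad(j\le\ell_T),\qquad \sqrt T\,\Big|\sum_{j\le\ell_T}q_j(E_\theta U_{j,T}-\theta_j)\Big|\to0 .$$

Moreover, whenever $\theta_T\in\Theta$ converges coordinatewise to $\theta$, for each fixed $J$ and under $\theta_T$,

$$\big[\sqrt T(U_{j,T}-E_{\theta_T}U_{j,T})\big]_{j\le J}\Rightarrow N\{0,\operatorname{diag}(\nu_j(\theta_j))\}.$$

Define $V_F(u)^2=\sum_jq_j^2\nu_j(u_j)$ and $\mathcal C_L(b)=\{(V_F(u),a):u\in\Theta,\ 0\le a\le b\rho(u)\}$.

**Theorem 2 (Global coupled minimax risk; Zhu et al., 2026).** *In the experiment of Section 2, suppose that $k_T\to\infty$, $\sqrt TB_{k_T}\to b\in[0,\infty)$ and (N1)–(N3) hold. Then*

$$\sqrt T\,R_F^*(T)\longrightarrow H(b):=\sup_{(v,a)\in\mathcal C_L(b)}G(v,a)=\sup_{u\in\Theta}G\{V_F(u),b\rho(u)\}.$$

The two suprema agree because $G$ is nondecreasing in $a\ge0$.

**Matching bounds on a fixed prefix.** Put

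$$V_J(u)^2=\sum_{j\le J}q_j^2\nu_j(u_j),\qquad H_J(b)=\sup_{u\in\Theta_J}G\{V_J(u),b\rho(u)\},\qquad \delta_J^2=C\sum_{j>J}q_j^2M_j .$$

Zhu et al. use such finite envelopes in their numerical work. Supplementary Section B shows that, whenever $(q_1,\dots,q_J)\neq0$,

$$H_J(b)\le\liminf_T\sqrt T\,R_F^*(T)\le\limsup_T\sqrt T\,R_F^*(T)\le H_J(b)+\delta_J .\tag{5}$$

The left inequality is Lemma 1 applied to the alternatives (2). The right inequality comes from (1) and (N3). Letting $J\to\infty$ gives the theorem.

### 4.2 Gaussian channels and other budgets

Suppose $X_j\sim N(\theta_j,\sigma_j^2/T)$ and $V_\sigma^2=\sum_jq_j^2\sigma_j^2<\infty$. The conditions hold with $\nu_j=M_j=\sigma_j^2$, $U_{j,T}=X_j$ and $\ell_T=k_T$, and the limit is $G(V_\sigma,b)$. This recovers Theorem 3 of Zhu et al.

Their extension to budgets $\sum_j\omega_j|\theta_j|^p\le L^p$, with $1<p<\infty$ and $\omega_j>0$, also has the same proof. With $p'=p/(p-1)$, take

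$$\rho(\theta)=\Big(1-L^{-p}\sum_j\omega_j|\theta_j|^p\Big)^{1/p},\qquad B_k=L\Big(\sum_{j>k}|q_j|^{p'}\omega_j^{-p'/p}\Big)^{1/p'},$$

assume $0<B_k<\infty$, and state (N1)–(N3) for the new ball. Hölder's inequality gives (1), and its equality case gives the sequence $z_k$ in (2). Supplementary Section B then applies with the weighted $p$-norm in place of $\|\cdot\|_\beta$.

## 5 Discussion

The saving comes from the order of operations. A prior placed on the sampling model must respect the Sobolev constraint and the pointwise nature of (N2). A single local parameter eventually meets both requirements, so its risk inequality survives in the limit. The limiting inequalities hold for every real $t$ and concern one random pair, so they can be integrated with no approximation error. The argument needs neither uniformity nor measurability in $t$ of the original likelihoods.

---

# Supplementary Material

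| Result | Section | Inputs |
|---|---|---|
| Lemma 1 | A | (W1), (W2) |
| Theorem 2, upper bound | B.1 | (1), (N1), (N3), (W2) |
| Theorem 2, lower bound | B.2 | (2), (N1), (N2), Lemma 1 |
| Theorem 2, conclusion | B.3 | (5), (N1) |

## A Gaussian benchmark: proof of Lemma 1

Taking $t=0$ in (4) gives $\limsup_TE_{T,0}|D_T|\le r+a$, so $(D_T,W_T)$ is tight under $P_{T,0}$. By (W1), pass to a subsequence along which $(D_T,W_T)\Rightarrow(D,W)$, where $W\sim N(0,1)$. This subsequence does not depend on $t$.

Fix $t$ and $\epsilon$. The nonnegative variable $|D_T-vt-\epsilon a|\,dP_{T,t}/dP_{T,0}$ has $P_{T,0}$-expectation at most $E_{T,t}|D_T-vt-\epsilon a|$. By (3), it converges in distribution to $|D-vt-\epsilon a|\,e^{tW-t^2/2}$. Since $e^{tW-t^2/2}=\phi(t-W)/\phi(W)$, (W2) and (4) give

$$r\ge E\Big[|D-vt-\epsilon a|\,\frac{\phi(t-W)}{\phi(W)}\Big]\qquad\text{for all }t\in\mathbb R,\ \epsilon=\pm1 .$$

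Integrate over $|t|\le m$ and apply Tonelli's theorem. Substitute $t=W+\epsilon s$ and keep only the region $|W|+|s|\le m$, on which $|t|\le m$:

$$2mr\ge E\int\big|D-vW-\epsilon(vs+a)\big|\,\frac{1\{|W|\le m-|s|\}}{\phi(W)}\,\phi(s)\,ds .$$

Average over the two signs. By the triangle inequality, the average of the two absolute values is at least $|vs+a|$, so $D$ drops out. Because $W$ has density $\phi$, the fraction has expectation $2(m-|s|)_+$. Dividing by $2m$,

$$r\ge\int|vs+a|\,\Big(1-\frac{|s|}m\Big)_+\phi(s)\,ds .$$

The right side increases to $G(v,a)$ as $m\to\infty$. $\qquad\square$

## B Global coupled risk: proof of Theorem 2

Fix $J$ with $(q_1,\dots,q_J)\ne0$, and take $T$ large enough that $J\le\ell_T\le k_T$.

### B.1 Upper bound

Use $\widehat Q_T=\sum_{j\le\ell_T}q_jU_{j,T}$. It suffices to bound the upper limit of its scaled risk along an arbitrary sequence $\theta_T\in\Theta$. Put

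$$u_T=\theta_T^{[J]},\qquad a_T=\sqrt T\sum_{j>\ell_T}q_j\theta_{T,j},\qquad \xi_{j,T}=\sqrt T\,q_j(U_{j,T}-E_{\theta_T}U_{j,T}).$$

By the bias condition in (N3), the scaled error equals $\sum_{j\le\ell_T}\xi_{j,T}-a_T$ plus a deterministic $o(1)$. The $\xi_{j,T}$ are independent and centered, with variances at most $Cq_j^2M_j$. The sum of those with $j>J$ therefore has $L^2$ norm at most $\delta_J$, and

$$\sqrt T\,E_{\theta_T}|\widehat Q_T-Q(\theta_T)|\le E_{u_T}\Big|\sum_{j\le J}\xi_{j,T}-a_T\Big|+\delta_J+o(1).\tag{B.1}$$

Here we used that the first $J$ observations have the same law under $\theta_T$ and $u_T$.

Take a subsequence realizing the upper limit of the left side. By (1), $|a_T|\le\sqrt TB_{\ell_T}\rho(u_T)$. So along a further subsequence, $u_T\to u\in\Theta_J$ and $a_T\to a$ with $|a|\le b\rho(u)$.

Apply (N3) to the sequence equal to $u_T$ on this subsequence and to $u$ elsewhere. It gives $\sum_{j\le J}\xi_{j,T}\Rightarrow V_J(u)Z$ along the subsequence. Second moments are bounded, so by (W2) the expectation on the right of (B.1) tends to $G\{V_J(u),a\}\le H_J(b)$. This proves the right inequality in (5).

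### B.2 Lower bound

Let $r=\liminf_T\sqrt TR_F^*(T)$, which is finite by Section B.1. Choose estimators $\widetilde Q_T$ and a subsequence along which their scaled maximal risks tend to $r$.

Fix $u\in\Theta_J$ with $\|u\|_\beta<L$, and set

$$v=V_J(u)>0,\qquad a=b\rho(u),\qquad h_j=\frac{q_j\nu_j(u_j)}{v}1\{j\le J\},\qquad x_{T,t}=u+\frac{th}{\sqrt T}.$$

Then $Q(h)=v$ and $\sum_{j\le J}h_j^2/\nu_j(u_j)=1$. For each fixed $t$, the point $x_{T,t}$ lies in $\Theta_J$ for all large $T$. Let $P_{T,t}$ be the law of the data at that point. The observations beyond $J$ are independent of the first $J$, and their law does not involve $t$. Hence (N2) gives (3) with $W_T=h^\top\Delta_{J,T}$.

By (2), both parameters $x_{T,t}+\epsilon\rho(x_{T,t})z_{k_T}$, $\epsilon=\pm1$, belong to $\Theta$. Both generate $P_{T,t}$, because $z_{k_T}$ vanishes on the observed coordinates. With $D_T=\sqrt T\{\widetilde Q_T-Q(u)\}$, the scaled risks of $\widetilde Q_T$ at these parameters are

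$$E_{T,t}\big|D_T-vt-\epsilon\,\rho(x_{T,t})\sqrt TB_{k_T}\big| .$$

Their upper limits are at most $r$, and $\rho(x_{T,t})\sqrt TB_{k_T}\to a$. Thus (4) holds, and Lemma 1 gives $r\ge G\{V_J(u),b\rho(u)\}$.

The right side is continuous on $\Theta_J$ by (N1), and the points with $\|u\|_\beta<L$ are dense there. Hence $r\ge H_J(b)$, which is the left inequality in (5).

### B.3 Removing the prefix

Since $V_J\le V_F$, we have $H_J(b)\le H(b)$. Conversely, for each $u\in\Theta$, we have $V_J(u^{[J]})=V_J(u)$ and $\rho(u^{[J]})\ge\rho(u)$. Therefore

$$H_J(b)\ge G\{V_J(u),b\rho(u)\}\longrightarrow G\{V_F(u),b\rho(u)\}\qquad(J\to\infty).$$

So $H_J(b)\to H(b)$, while $\delta_J\to0$ by (N1). Letting $J\to\infty$ in (5) proves the theorem. $\qquad\square$
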